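# Agnostic density estimation with the optimal factor at the minimum distance rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance estimate competes with a class of densities up to a factor 3 in total variation. It needs $O((d+\log(1/\delta))/\varepsilon^2)$ observations when the Yatracos sets of the class have VC dimension $d$. For finite classes the factor can be lowered to 2, and no further. Bousquet, Kane and Moran (2019) asked whether the factor 2 is also attainable for infinite classes with finite $d$. We show that it is, with the same order of sample size as the minimum distance estimate. Both the factor and the sample size are optimal. For finite classes, the result removes the extra logarithmic factors from the best previous bound. The estimator first learns an integrable envelope for the class, and then repeatedly refines a pilot density using rank tests. We also show that learnability with some finite factor does not by itself imply learnability with factor 2.

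## 1 Introduction

A statistical model rarely contains the distribution that generated the data. One therefore asks a density estimator to do nearly as well as the best member of the model. Let $\mathcal Q$ be a class of densities, let $P$ be an arbitrary distribution, and write
$$\mathrm{opt}=\inf_{q\in\mathcal Q}\mathrm{TV}(P,q).$$
The class is *$\alpha$-learnable* if, for all $\varepsilon,\delta>0$, some possibly randomized estimator $\hat p$ satisfies
$$\mathrm{TV}(\hat p,P)\le\alpha\cdot\mathrm{opt}+\varepsilon \tag{1}$$
with probability at least $1-\delta$, using a number of observations that does not depend on $P$. The estimate need not belong to $\mathcal Q$.

The classical solution is the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001). If the *Yatracos sets* $\{x:q(x)>q'(x)\}$, $q,q'\in\mathcal Q$, have VC dimension $d$, it attains $\alpha=3$ with $O((d+\log(1/\delta))/\varepsilon^2)$ observations. The factor matters because the term $\alpha\cdot\mathrm{opt}$ does not shrink as data accumulate.

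The factor 2 is known for finite classes, but a covering argument does not extend it to all classes with finite $d$. For example, fix a density $u$ on the line, and let $\mathcal Q$ consist of the mixtures $0.9u+0.1\phi$ with $\phi$ Gaussian. Here $d$ is a small constant, and every candidate is within distance $0.1$ of $u$. Yet infinitely many candidates are pairwise more than $0.09$ apart. Even after a preliminary estimate has localized the problem, there may be no finite cover.

### Relation to previous work

Mahalanabis and Štefankovič (2008) obtained the factor 2 in expectation for two candidates. Bousquet, Kane and Moran (2019) proved that every finite class is 2-learnable. They also showed that estimators confined to $\mathcal Q$ cannot beat 3 in (1). A lower bound of 2 for all estimators follows from Chan et al. (2014). For $N$ candidates, Bousquet et al. (2021) reduced the sample size for the factor 2 to $\tilde O(\log N/\varepsilon^2)$. Among infinite classes, the factor 2 is known in special cases, such as univariate piecewise polynomials (Hao et al., 2022).

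Bousquet, Kane and Moran (2019) posed the following questions.

1. Is every class whose Yatracos sets have finite VC dimension 2-learnable?
2. For finite classes, can the factor 2 be attained with the sample size of the minimum distance estimate?
3. Is every class that is $\alpha$-learnable for some $\alpha$ also 2-learnable?

Bousquet et al. (2021) answered the second question up to logarithmic factors. For the first, we know of no earlier guarantee with a factor below 3, at any sample size.

We use several existing ideas. Matching the distances from $P$ to the candidates, and the associated minimax duality, are due to Bousquet, Kane and Moran (2019). Entropy as a measure of progress in that duality appears in Bousquet et al. (2021). Our envelope uses stable lotteries and their rounding, from social choice theory (Cheng et al., 2019; Jiang et al., 2020). Our multilevel entropy penalty is a form of chaining (Gaillard and Gerchinovitz, 2015; Asadi and Abbe, 2020).

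### Overview of contributions

We make three contributions. First, we prove that every class with finite $d$ is 2-learnable. Second, we do so with the optimal sample size $O((d+\log(1/\delta))/\varepsilon^2)$, which also answers the second question without logarithmic losses. Third, we observe that a construction of Ben-David et al. (2023) answers the third question in the negative. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Setup

We observe an i.i.d. sample from a probability measure $P$ on a measurable space $\mathcal X$ with a countably generated $\sigma$-field. We make two assumptions on the model and none on $P$.

- **(A1)** *Domination:* $\mathcal Q$ is a nonempty class of densities $q:\mathcal X\to[0,\infty)$ with respect to a $\sigma$-finite measure $\mu$.
- **(A2)** *Finite dimension:* The Yatracos sets of $\mathcal Q$ have VC dimension at most $d$, where $d\ge1$.

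Let $p$ be the density of the absolutely continuous part of $P$. Define the *affinity* of two nonnegative functions by $\mathsf A(g,h)=\int\min(g,h)\,d\mu$. Then $\mathrm{TV}(P,q)=1-\mathsf A(p,q)$. A *test* is a measurable function $f:\mathcal X\to[0,1]$. Every test gives an upper bound
$$\mathsf A(p,g)\le Pf+\int(1-f)g\,d\mu, \tag{2}$$
and the right side can be estimated without bias from one observation.

**Notation.** We write $P_n$ for the empirical measure and put $D=d+\log(1/\delta)$. The letter $C$ denotes a universal constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Constants written $C_\kappa$ may depend on a parameter $\kappa$ introduced in Section 4. Constants written $C$ never do. For a distribution $\lambda$ on a finite class of functions, $\mathbb E_\lambda$ denotes the average over $g\sim\lambda$.

### 2.2 Tools from VC Theory

A class of sets of VC dimension at most $d$ has growth function $\Gamma(n)\le(en/d)^d$ for $n\ge d$ (Sauer's lemma). The *pseudo-dimension* of a class of functions $g$ is the VC dimension of the subgraphs $\{(x,y):g(x)>y\}$. We use two published results.

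**Theorem 2.1** (Relative deviations; a consequence of Boucheron et al., 2005, Theorem 5.1). *Consider a countable class of measurable sets with growth function $\Gamma$. With probability at least $1-\delta$, every set $B$ in the class satisfies*
$$P(B)\le2P_n(B)+\frac{4\{\log\Gamma(2n)+\log(4/\delta)\}}n.$$

**Theorem 2.2** (Haussler, 1995). *Let $\nu$ be a probability measure. In a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, every subset that is $t$-separated in $L_1(\nu)$, $0<t\le1$, has at most $e(d+1)(2e/t)^d$ elements.*

Assumption (A2) controls the pseudo-dimension, even after truncation and rounding.

**Lemma 2.1.** *Let $T(x,y)$ be nondecreasing in $y$. Under (A2), the class $\{x\mapsto T(x,q(x)):q\in\mathcal Q\}$ has pseudo-dimension at most $d$.*

## 3 Density Estimation with Factor Two

### 3.1 Risk Bounds

**Theorem 3.1.** *Assume (A1) and (A2), and let $\varepsilon,\delta\in(0,1/2]$. There is a randomized density estimator $\hat p$, based on at most*
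$$C\,\frac{d+\log(1/\delta)}{\varepsilon^2}$$
*observations, with the following properties for every $P$.*

*(a) For each $q\in\mathcal Q$, with probability at least $1-\delta$, $\ \mathrm{TV}(\hat p,q)\le\mathrm{TV}(P,q)+\varepsilon$.*

*(b) With probability at least $1-\delta$, $\ \mathrm{TV}(\hat p,P)\le2\,\mathrm{opt}+\varepsilon$.*

**Remark 3.1** (Optimality). For $\alpha<2$, no sample size depending only on $(d,\varepsilon,\delta)$ suffices, even for classes of two densities (Chan et al., 2014, as discussed by Bousquet, Kane and Moran, 2019). The class of all distributions on $d+1$ points satisfies (A2) and has $\mathrm{opt}=0$. For small $\varepsilon$ and $\delta$, learning it takes $\Omega((d+\log(1/\delta))/\varepsilon^2)$ observations (see Canonne, 2020). Thus neither the factor nor the order of the sample size can be improved.

**Corollary 3.1.** *The factor 2 is attained with*

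- *$O(\log(N/\delta)/\varepsilon^2)$ observations for any class of $N$ distributions;*
- *$O((k+\log(1/\delta))/\varepsilon^2)$ observations for any exponential family with $k$ sufficient statistics;*
- *$O((k^2+\log(1/\delta))/\varepsilon^2)$ observations for all Gaussian densities on $\mathbb R^k$.*

### 3.2 Classes of Infinite Dimension

Assumption (A2) cannot be replaced by learnability with some finite factor.

**Proposition 3.1.** *For each $\eta\in(0,1/2)$, there is a class of distributions on a countable set that is $(2/\eta)$-learnable, but is not $\alpha$-learnable for any $\alpha<1/\eta$.*

## 4 Proposed Estimator

By separability of $L_1(\mu)$, it suffices to treat countable $\mathcal Q$. Call $\mathsf A(p,q)-\mathsf A(m,q)$ the *deficit* of a density $m$ at $q$. It equals $\mathrm{TV}(m,q)-\mathrm{TV}(P,q)$. We construct a refinement step that takes a pilot density $m_0$ with deficit at most $16\varepsilon$ and returns one with deficit at most $\varepsilon$.

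Throughout this section,
$$\varepsilon=16^{-J},\qquad\theta=\kappa\varepsilon,$$
where $J\ge1$ is an integer and $1/\kappa\ge6$ is a large universal integer, fixed at the end of the proof.

### 4.1 Estimating an Envelope

The function $\sup_q q$ is usually not integrable. However, an envelope is needed only where $P$ has mass, and such an envelope can be learned.

**Proposition 4.1.** *From $2\lceil D/\theta^2\rceil$ observations one can construct $r:\mathcal X\to[0,\infty)$ with $\int r\,d\mu\le C\theta^{-2}$ such that, for each $q\in\mathcal Q$, with probability at least $1-2\delta$,*
$$\int_{\{q>r\}}p\,d\mu\le C\theta.$$

### 4.2 Reduction to a Finite Class

Add a fixed, everywhere positive density to $r$, which preserves Proposition 4.1. Set
$$b=(1-\theta)m_0+\theta\,\frac r{\int r\,d\mu},\qquad d\nu=b\,d\mu.$$
Then $b>0$, $\nu$ is a probability measure, and $r\le\theta^{-4}b$ when $\kappa$ is small. Write $\mathsf A_\nu$ for the affinity with respect to $\nu$. Relative to $\nu$, the modified pilot $b$ is the constant function 1.

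Round each candidate to
$$\bar q=\theta\left\lfloor\theta^{-1}\min(q/b,\ \theta^{-4})\right\rfloor.$$
Let $\mathcal G$ be a maximal $\theta$-separated subset of $\{\bar q:q\in\mathcal Q\}$ in $L_1(\nu)$. Each $g\in\mathcal G$ takes values in $\theta\mathbb Z\cap[0,\theta^{-4}]$ and satisfies $\int g\,d\nu\le1$.

**Lemma 4.1.** *We have $\log|\mathcal G|\lesssim d\log(1/\theta)$. For each $q\in\mathcal Q$ there is $g_q\in\mathcal G$ such that*
$$\mathsf A_\nu(p/b,g_q)-\mathsf A_\nu(1,g_q)\le\mathsf A(p,q)-\mathsf A(m_0,q)+4\theta \tag{3}$$
*and, for every $\nu$-density $m$,*
$$\mathsf A(p,q)-\mathsf A(mb,q)\le\mathsf A_\nu(p/b,g_q)-\mathsf A_\nu(m,g_q)+3\theta+\int_{\{q>r\}}p\,d\mu. \tag{4}$$

Treating $\mathcal G$ as an arbitrary finite class would cost a factor $\log(1/\varepsilon)$. To avoid this, we group its members by their behavior near the pilot. For $0\le j<J$, define the thresholds
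$$T_j=\Big(\theta\mathbb Z\cap[1-4^j\varepsilon,\,1+4^j\varepsilon]\Big)\cup\Big(\{1+4^{Ji}:i=0,1,\dots\}\cap[0,\theta^{-4}]\Big).$$
Both endpoints $1\pm4^j\varepsilon$ lie in $\theta\mathbb Z$. Since $\theta^{-4}=\kappa^{-4}4^{8J}$, we have $|T_j|\le C_\kappa4^j$. Write $y\sim_jy'$ if $\mathbf 1\{y>\tau\}=\mathbf 1\{y'>\tau\}$ for all $\tau\in T_j$.

Draw $Y_1,Y_2,\dots$ independently from $(P+\nu)/2$, using at most one new observation per draw. Let $N_j=\lceil KD16^j\rceil$, where $K$ depends only on $\kappa$. Let $\Pi_j$ be the partition of $\mathcal G$ in which $g$ and $g'$ share a cell when $g(Y_i)\sim_jg'(Y_i)$ for all $i\le N_j$. Let $\Pi_J$ be the partition into singletons. Each partition refines the previous one.

**Lemma 4.2.** *Let $K$ be large enough. Then $\log|\Pi_j|\le C_\kappa D(j+1)$ for $0\le j\le J$. Moreover, with probability at least $1-\delta$, for all $j<J$ and all $g,g'$ in the same cell of $\Pi_j$,*
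$$(P+\nu)\{x:g(x)\not\sim_jg'(x)\}\le2\cdot4^{-j}. \tag{5}$$

### 4.3 Rank Tests

For a distribution $\lambda$ on $\mathcal G$, let
$$W(\lambda)=\max_m\ \mathbb E_\lambda\{\mathsf A_\nu(m,g)-\mathsf A_\nu(1,g)\},$$
where $m$ ranges over $\nu$-densities. This is the largest average improvement over the pilot. By Jensen's inequality, we may restrict $m$ to be constant on the finitely many atoms generated by $\mathcal G$. These densities form a compact convex set $\mathcal M\subset L_1(\nu)$. The function $W$ is convex and continuous.

Suppose $\lambda$ has full support. For $u\in(0,1]$, let $\xi_u(x)$ be the upper quantile defined by
$$\lambda\{g:g(x)>\xi_u(x)\}<u\le\lambda\{g:g(x)\ge\xi_u(x)\}.$$
The *rank test* $f^u_g(x)$ equals 1 if $g(x)>\xi_u(x)$ and 0 if $g(x)<\xi_u(x)$. On ties it takes the common value for which
$$\mathbb E_\lambda f_g^u(x)=u. \tag{6}$$
Set $f_g^0=0$. The tests are nondecreasing in $u$. Since (6) holds at every $x$, an observation adds no noise to their $\lambda$-average.

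Define the slack of a test value $f$ at height $y$ by
$$\sigma(f,y)=f+(1-f)y-\min(1,y)=(1-f)(y-1)_++f(1-y)_+. \tag{7}$$
This is the analogue of the excess risk formula in classification: an error in the test is weighted by the gap between the two densities. Kim, Kim and Kennedy (2018) combine this weighting with a margin assumption to estimate an $L_1$ distance. We use it in the other direction. When the slack is small, a test must be nearly 0 or 1 away from the pilot, and no margin assumption is needed.

**Lemma 4.3.** *There is $s\in[0,1)$ such that $\ell(x)=\mathbb E_\lambda\sigma(f^s_g(x),g(x))$ satisfies $\int\ell\,d\nu\le W(\lambda)$.*

This controls the slack under $\nu$, whereas the observations come from $P$. We therefore lower the level of the tests slightly where the slack is large. If $s\le\sqrt\varepsilon$, set $a\equiv0$ and $M\equiv1$. Otherwise set
$$M(x)=\max\{1,\xi_{s-\sqrt\varepsilon}(x)\},\qquad a(x)=\frac{2\ell(x)}{\varepsilon M(x)}.$$
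In both cases put
$$\omega(x)=\min\{\sqrt\varepsilon,\ 12\theta a(x)\},\qquad f_g(x)=f_g^{\,s-\omega(x)}(x).$$
The *score* of $g$ at $x$ is
$$v_\lambda(g,x)=\begin{cases}f_g(x)+\int(1-f_g)g\,d\nu-\mathsf A_\nu(1,g),&W(\lambda)\le20\varepsilon,\\[2pt]20\varepsilon,&W(\lambda)>20\varepsilon.\end{cases} \tag{8}$$
Scores lie in $[-1,2]$. The second case ignores the observation and relies on the accuracy of the pilot. In the first case, the tests are nearly determined by the coarse thresholds.

**Lemma 4.4.** *Suppose $W(\lambda)\le20\varepsilon$. Then $\int a\,d\nu\le40$, and the following hold at every $x$.*

*(a) $\mathbb E_\lambda v_\lambda(g,x)\le W(\lambda)-\omega(x)+480\theta$.*

*(b) For each $j<J$ there is $\varphi:\mathbb R\to[0,1]$, constant on the classes of $\sim_j$, such that*
$$\mathbb E_\lambda|f_g(x)-\varphi(g(x))|\le4^{-j}\{2+a(x)\}.$$

Set $\eta_j=2^j\theta$. The next lemma is the main estimate. The term $-\omega(x)$ above cancels the part of the variance that is not controlled under $P$.

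**Lemma 4.5.** *Suppose (5) holds and $\lambda$ has full support. There is $\beta_\lambda:\mathcal X\to[0,1]$ with $P\beta_\lambda\le12\theta$ and the following property. For each $x$ we can write $v_\lambda(\cdot,x)=\sum_{j=0}^Jz_j$, where $z_j$ is constant on the cells of $\Pi_j$ and*
$$\sum_{j=0}^J\frac1{\eta_j}\log\mathbb E_\lambda e^{\eta_jz_j}\le W(\lambda)+C\theta+\beta_\lambda(x).$$

### 4.4 Refining a Pilot Density

Let $\lambda^{(j)}$ be the distribution that $\lambda$ induces on the cells of $\Pi_j$, and let $U_j$ be uniform on those cells. Define
$$R(\lambda)=\sum_{j=0}^J\eta_j^{-1}\,\mathrm{KL}(\lambda^{(j)}\,\|\,U_j).$$
By Lemma 4.2 and the convergence of $\sum_j(j+1)2^{-j}$,
$$0\le R(\lambda)\le C_\kappa D/\theta. \tag{9}$$

**Algorithm 1.** The input is a density $m_0$ and parameters $J,\delta$.

1. Construct $r$, $b$, $\mathcal G$ and $\Pi_0,\dots,\Pi_J$.
2. Draw new observations $X_1,\dots,X_n$, where $n=\lceil C_\kappa D/\theta^2\rceil$ with a large enough constant. Set $S_0\equiv0$ on $\mathcal G$.
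3. For $t=1,\dots,n$, compute
$$\lambda_t=\arg\max_\lambda\{\mathbb E_\lambda S_{t-1}-tW(\lambda)-R(\lambda)\},\qquad S_t(g)=S_{t-1}(g)+v_{\lambda_t}(g,X_t).$$
4. Return $\hat mb$, where
$$\hat m\in\arg\min_{m\in\mathcal M}\ \max_{g\in\mathcal G}\left\{\frac{S_n(g)}n+\mathsf A_\nu(1,g)-\mathsf A_\nu(m,g)\right\}.$$

**Proposition 4.2.** *For a small enough universal $\kappa$, Algorithm 1 uses $O(D/\varepsilon^2)$ observations. If $m_0$ has deficit at most $16\varepsilon$ at a given $q\in\mathcal Q$, then with probability at least $1-5\delta$ the output has deficit at most $\varepsilon$ at $q$.*

The estimator of Theorem 3.1 starts from any density and applies Algorithm 1 with $J=1,2,\dots$ until the target accuracy is reached.

## 5 Discussion

Under the standard assumption for the minimum distance estimate, lowering the approximation factor from 3 to 2 costs only a constant factor in sample size. The envelope reduces the class to a finite one, and the refinement step removes the logarithmic cost of that reduction.

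Our results concern sample size only. The estimator is not computationally efficient in general, and efficient versions for particular models would be of interest. Part (a) of Theorem 3.1 holds for each fixed candidate, which is all that part (b) needs. We do not know whether it holds for all candidates simultaneously at the same sample size.

---

# Supplementary Materials

## A Useful Lemmas

**Proof of Lemma 2.1.** Suppose the subgraphs shatter $(x_1,y_1),\dots,(x_N,y_N)$. For each $B\subset\{1,\dots,N\}$, choose $q_B$ such that $T(x_i,q_B(x_i))>y_i$ exactly when $i\in B$. By monotonicity, $q_B(x_i)>q_{B^c}(x_i)$ for $i\in B$, and the reverse strict inequality holds for $i\notin B$. So the $x_i$ are distinct and are shattered by the Yatracos sets. Hence $N\le d$. ∎

The next lemma is a weak form of the committee theorem of Jiang et al. (2020). Its first step is the stable lottery argument of Cheng et al. (2019).

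**Lemma A.1.** *Let $\mathcal Q'\subset\mathcal Q$ be finite and nonempty, let $\pi$ be a probability measure, and let $\gamma\in(0,1)$. There is a pointwise maximum $H$ of at most $\lceil4/\gamma\rceil\lceil\log_2(2/\gamma)\rceil$ members of $\mathcal Q'$ such that $\pi(q>H)\le\gamma$ for all $q\in\mathcal Q'$.*

*Proof.* Let $l=\lceil4/\gamma\rceil$. Suppose $q,q_1,\dots,q_l$ are drawn independently from any one distribution on $\mathcal Q'$. By symmetry, at each $x$ the event $q(x)>\max_iq_i(x)$ has probability at most $1/(l+1)$. The minimax theorem for finite games therefore gives a random maximum $H'$ of $l$ members with $\mathbb E\,\pi(q>H')\le\gamma/4$ for every $q\in\mathcal Q'$.

Let $h(x)$ be the least median of $H'(x)$. If $q(x)>h(x)$, then $q(x)>H'(x)$ with probability at least $1/2$. Thus $\pi(q>h)\le\gamma/2$ for every $q\in\mathcal Q'$.

Let $H$ be the maximum of $\lceil\log_2(2/\gamma)\rceil$ independent copies of $H'$. Then $\mathbb E\,\pi(H<h)\le\gamma/2$, so some realization has $\pi(H<h)\le\gamma/2$. The claim follows from $\{q>H\}\subset\{q>h\}\cup\{H<h\}$. ∎

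## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Let $n=\lceil D/\theta^2\rceil$. Let $k\lesssim\theta^{-1/2}\log(1/\theta)$ be the size bound in Lemma A.1 for $\gamma=\sqrt\theta$, and put $L=\lfloor(en/d)^d\rfloor$. Since $d\log(D/d)\le D$,
$$\log L\le d\log(2en/d)\lesssim D\log(1/\theta). \tag{10}$$

**Step 1: a list of envelopes for a finite subclass.** Draw $X_1,\dots,X_n$. Intersections of $2k$ Yatracos sets have $\Gamma(2n)\le(2en/d)^{2kd}$. By (10), $n^{-1}\log\Gamma(2n)\lesssim\theta^{3/2}\log^2(1/\theta)\lesssim\theta$. Theorem 2.1 gives an event $E$ of probability at least $1-\delta$ on which every such intersection $B$ satisfies
$$P(B)\le2P_n(B)+C\theta. \tag{11}$$

Fix a finite $\mathcal Q'\subset\mathcal Q$, and apply Lemma A.1 to $P_n$ to obtain $H_0$. Consider the index sets $I(q)=\{i:q(X_i)>H_0(X_i)\}$ for $q\in\mathcal Q'$. Each has at most $n\sqrt\theta$ elements. By Lemma 2.1 and Sauer's lemma, there are at most $L$ distinct such sets.

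For each nonempty such set $I$, apply Lemma A.1 to the empirical measure of $(X_i)_{i\in I}$ to obtain $H_I$. Put $H_\emptyset=H_0$. Then
$$P_n\{q>\max(H_0,H_{I(q)})\}\le\sqrt\theta\cdot\sqrt\theta=\theta.$$
The set on the left is an intersection of at most $2k$ Yatracos sets, so (11) applies.

The functions $\max(H_0,H_I)$ thus form a list of length at most $L$, and each has integral at most $2k$. On $E$, every $q\in\mathcal Q'$ has a list member $\rho$ with $P(q>\rho)\le C\theta$. The event $E$ does not depend on $\mathcal Q'$.

**Step 2: passage to the whole class.** Let $\rho_1^N,\dots,\rho_L^N$ be the list for the first $N$ members of $\mathcal Q$, padded by repetition. The $[0,1]$-valued elements of $L_\infty(\mathcal X\times(0,\infty),\mu\otimes dy)$ form a compact metrizable set in the weak-\* topology. Choose a subsequence along which $\mathbf 1\{y<\rho_i^N(x)\}$ converges to some $h_i(x,y)$, for every $i\le L$. Define
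$$\rho_i(x)=2\int_0^\infty h_i(x,y)\,dy.$$
Testing against indicators of sets of finite measure gives $\int\rho_i\,d\mu\le4k$. Redefine $\rho_i$ as zero on the null set where it is infinite.

This construction depends only on the sample. It can be made measurable by embedding the compact space in the Hilbert cube and taking the lexicographically largest cluster point.

Fix $q\in\mathcal Q$ and suppose $E$ holds. Some index $i$ satisfies $P(q>\rho_i^N)\le C\theta$ infinitely often along the subsequence. Let $\psi(x,y)=p(x)\mathbf 1\{y<q(x)\}/q(x)$, with $\psi=0$ where $q=0$. This function is integrable, and for those $N$,
$$\iint\psi\,\big(1-\mathbf 1\{y<\rho_i^N(x)\}\big)\,dy\,d\mu\le P(q>\rho_i^N)\le C\theta.$$
In the limit, $\iint\psi(1-h_i)\,dy\,d\mu\le C\theta$. The inner integral is nonnegative. Where $q>\rho_i$, it is at least $p\{1-\rho_i/(2q)\}\ge p/2$ almost everywhere. Therefore
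$$\int_{\{q>\rho_i\}}p\,d\mu\lesssim\theta. \tag{12}$$

**Step 3: merging the list.** Draw new observations $Z_1,\dots,Z_n$. Starting from $w_1(l)=1/L$ for $l\le L$, define
$$r_t=\frac1\theta\,\frac{\sum_lw_t(l)\rho_l}{\sum_lw_t(l)},\qquad I_t(l)=\mathbf 1\{\rho_l(Z_t)>r_t(Z_t)\},\qquad w_{t+1}(l)=2^{I_t(l)}w_t(l).$$
By Markov's inequality, at most a fraction $\theta$ of the total weight is doubled in each round. Hence $w_{n+1}(l)\le(1+\theta)^n$. With (10), this gives $\sum_tI_t(l)\lesssim\log L+\theta n\lesssim\theta n$ for every $l$.

Condition on the first sample, and take the index $i$ from (12). A Bernoulli variable $I$ satisfies $\mathbb Ee^{-I}\le e^{-\mathbb EI/2}$. So the process $\exp\sum_{u\le t}\{P(\rho_i>r_u)/2-I_u(i)\}$ is a supermartingale. With probability at least $1-\delta$,
$$\sum_{t=1}^nP(\rho_i>r_t)\le2\sum_{t=1}^nI_t(i)+2\log(1/\delta)\lesssim\theta n.$$

Set $r=(2/n)\sum_tr_t$. If $\rho_i(x)>r(x)$, then $\rho_i(x)>r_t(x)$ for at least half of the indices $t$. Thus $P(\rho_i>r)\lesssim\theta$. Together with (12), this gives $\int_{\{q>r\}}p\,d\mu\lesssim\theta$. Finally, $\int r\,d\mu\le8k/\theta\lesssim\theta^{-2}$. ∎

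### B.2 Proof of Lemma 4.1

By Lemma 2.1, the $[0,1]$-valued functions $\theta^4\bar q$ have pseudo-dimension at most $d$. Theorem 2.2 with $t=\theta^5$ gives the size bound.

By construction,
$$\min(q,\theta^{-4}b)-\theta b\le b\bar q\le q.$$
We also have $\theta^{-4}b\ge\max(b,r)$ and $b\ge(1-\theta)m_0$. It follows that
$$\mathsf A(p,q)-\theta-\int_{\{q>r\}}p\,d\mu\le\mathsf A_\nu(p/b,\bar q)\le\mathsf A(p,q),$$
$$\mathsf A_\nu(1,\bar q)\ge\mathsf A(m_0,q)-2\theta,\qquad\mathsf A_\nu(m,\bar q)\le\mathsf A(mb,q).$$
Choose $g_q\in\mathcal G$ within $\theta$ of $\bar q$ in $L_1(\nu)$. Replacing $\bar q$ by $g_q$ changes each affinity by at most $\theta$. This proves (3) and (4). ∎

### B.3 Proof of Lemma 4.2

Fix $j<J$ and $N\ge d$ points $x_i$. By Lemma 2.1 and Sauer's lemma, the array $(\mathbf 1\{g(x_i)>\tau\})_{i\le N,\,\tau\in T_j}$ takes at most $(eN|T_j|/d)^d$ values as $g$ ranges over $\mathcal G$. Taking $N=N_j$ and using $d\log(D/d)\le D$ gives $\log|\Pi_j|\le C_\kappa D(j+1)$. For $j=J$, this bound follows from Lemma 4.1.

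By the same count, the sets $\{x:g(x)\not\sim_jg'(x)\}$ have growth function at most $(eN|T_j|/d)^{2d}$. If $g$ and $g'$ share a cell of $\Pi_j$, their set contains none of $Y_1,\dots,Y_{N_j}$. Apply Theorem 2.1 to $(P+\nu)/2$ with failure probability $2^{-j-1}\delta$. All such sets then have measure at most
$$\frac{C_\kappa(j+1+\log K)}{K16^j},$$
where this $C_\kappa$ does not depend on $K$. For large $K$, the bound is at most $4^{-j}$ for every $j$. A union bound over $j$ proves (5). ∎

### B.4 Proof of Lemma 4.3

This is an explicit form of the duality used by Bousquet, Kane and Moran (2019).

The function $\Lambda(u)=\int\xi_u\,d\nu$ is a nonincreasing, left-continuous step function with finitely many steps. It satisfies $\int_0^1\Lambda(u)\,du=\mathbb E_\lambda\int g\,d\nu\le1$. Let $s=\sup\{u:\Lambda(u)>1\}$, with $s=0$ if this set is empty. Then $s<1$. We construct a density $m$ such that
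$$\min(m,g)=f_g^s\,m+(1-f_g^s)g\qquad\text{for all }g\in\mathcal G. \tag{13}$$

If $s=0$, then $\xi_{0+}=\max_gg$ has integral at most 1. Any density $m\ge\max_gg$ satisfies (13).

If $s>0$, then $\Lambda(s)>1\ge\Lambda(s+)$. Some convex combination $m$ of $\xi_s$ and $\xi_{s+}$ is therefore a density, with $\xi_{s+}\le m\le\xi_s$. If $g(x)<m(x)$, then $f_g^s(x)=0$. If $g(x)>m(x)$, then $\lambda\{g':g'(x)\ge g(x)\}\le s$, which forces $f_g^s(x)=1$. So (13) holds.

Now (6), (7) and (13) give
$$\int\ell\,d\nu=s+\mathbb E_\lambda\int(1-f_g^s)g\,d\nu-\mathbb E_\lambda\mathsf A_\nu(1,g)=\mathbb E_\lambda\{\mathsf A_\nu(m,g)-\mathsf A_\nu(1,g)\}\le W(\lambda). \tag{14}$$
∎

### B.5 Proof of Lemma 4.4

Lemma 4.3 gives $\int aM\,d\nu\le40$. Since $M\ge1$, also $\int a\,d\nu\le40$. By (6) and monotonicity of the rank tests,
$$f_g\le f_g^s,\qquad\mathbb E_\lambda\{f_g^s(x)-f_g(x)\}=\omega(x)\le\sqrt\varepsilon=4^{-J}. \tag{15}$$

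**(a)** Suppose $f_g(x)<f_g^s(x)$. Then $s>\sqrt\varepsilon$ and $f_g^{s-\sqrt\varepsilon}(x)<1$, so $g(x)\le M(x)$. Hence
$$\mathbb E_\lambda\int(f_g^s-f_g)g\,d\nu\le\int\omega M\,d\nu\le12\theta\int aM\,d\nu\le480\theta.$$
Combine this with $\mathbb E_\lambda f_g(x)=s-\omega(x)$ and (14).

**(b)** If $s\le\sqrt\varepsilon$, take $\varphi=0$. The error is then $s\le4^{-J}$. Suppose now that $s>\sqrt\varepsilon$, and omit the argument $x$. By (15), it suffices to find $\varphi$ with
$$\mathbb E_\lambda|f_g^s-\varphi(g)|\le4^{-J}+4^{-j}a. \tag{16}$$

*Case $M\le2$.* Set $\varphi(y)=0$ for $y\le1-4^j\varepsilon$ and $\varphi(y)=1$ for $y>1+4^j\varepsilon$. Each remaining class of $\sim_j$ contains exactly one point of $\theta\mathbb Z$. The test $f_g^s$ depends on $g$ only through its value at $x$. We can therefore define $\varphi$ on these classes so that $\varphi(g)=f^s_g$.

Outside these classes, (7) gives $|f_g^s-\varphi(g)|\le\sigma(f_g^s,g)/(4^j\varepsilon)$. The average error is thus at most $\ell/(4^j\varepsilon)\le4^{-j}a$.

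*Case $M>2$.* Here $M=\xi_{s-\sqrt\varepsilon}\le\theta^{-4}$. Let $\tau=1+4^{Ji}$ be the largest number of this form that is smaller than $M$, where $i\ge0$. Then $\tau\in T_j$ and
$$M\le1+4^J(\tau-1)\le2\cdot4^J(\tau-1).$$
Take $\varphi(y)=\mathbf 1\{y>\tau\}$.

If $g\le\tau$, then $f_g^{s-\sqrt\varepsilon}=0$. These $g$ contribute at most $\mathbb E_\lambda(f_g^s-f_g^{s-\sqrt\varepsilon})=4^{-J}$ to the average error.

If $g>\tau$, then (7) gives $1-f_g^s\le\sigma(f_g^s,g)/(\tau-1)$. These $g$ contribute at most
$$\frac{\ell}{\tau-1}\le\frac{2\cdot4^J\ell}M=4^J\varepsilon a=4^{-J}a.$$
This proves (16). ∎

### B.6 Proof of Lemma 4.5

If $W(\lambda)>20\varepsilon$, take $z_0=20\varepsilon$, all other $z_j=0$, and $\beta_\lambda=0$. Assume from now on that $W(\lambda)\le20\varepsilon$.

**Variance within cells.** Let $f_g^{[j]}(x)$ be the $\lambda$-average of the tests at $x$ over the cell of $\Pi_j$ containing $g$. Put
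$$\Delta_j(x)=\mathbb E_\lambda\{f_g(x)-f_g^{[j]}(x)\}^2.$$
For $j<J$, draw $g\sim\lambda$, and then draw $g'$ from $\lambda$ conditioned on the cell of $g$. Let $\pi_j(x)$ be the probability that $g(x)\not\sim_jg'(x)$. By (5),
$$\int\pi_j\,d(P+\nu)\le2\cdot4^{-j}.$$
With $\varphi$ from Lemma 4.4(b),
$$\Delta_j(x)=\tfrac12\mathbb E\{f_g(x)-f_{g'}(x)\}^2\le\tfrac12\mathbb E|f_g(x)-f_{g'}(x)|\le\mathbb E_\lambda|f_g(x)-\varphi(g(x))|+\tfrac12\pi_j(x).$$
The first term on the right is also at most 1. Therefore
$$\Delta_j(x)\le\min\{1,4^{-j}a(x)\}+2\cdot4^{-j}+\tfrac12\pi_j(x),\qquad\int\Delta_j\,d\nu\le43\cdot4^{-j}. \tag{17}$$

**Decomposition.** Let $\bar\sigma(g)=\int\sigma(f_g,g)\,d\nu$, which lies in $[0,2]$. By (7) and (8),
$$v_\lambda(g,x)=f_g(x)-\int f_g\,d\nu+\bar\sigma(g).$$
Integrating Lemma 4.4(a) against $\nu$ gives $\mathbb E_\lambda\bar\sigma\le500\varepsilon$. Hence $\mathbb E_\lambda\bar\sigma^2\le1000\varepsilon$.

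Put $\zeta_j(g,\cdot)=f_g^{[j]}-f_g^{[j-1]}$, with $f_g^{[-1]}=0$, and define
$$z_j(g)=\zeta_j(g,x)-\int\zeta_j(g,\cdot)\,d\nu+\mathbf 1\{j=J\}\bar\sigma(g).$$
The $z_j$ sum to $v_\lambda(\cdot,x)$. Since the partitions are nested, $z_j$ is constant on the cells of $\Pi_j$. Also $|z_0|\le1$, and $|z_j|\le4$ for all $j$.

For $j\ge1$, orthogonality of conditional expectations gives $\mathbb E_\lambda\zeta_j^2\le\Delta_{j-1}$ pointwise. With Jensen's inequality,
$$\mathbb E_\lambda z_j^2\le3\Delta_{j-1}(x)+3\int\Delta_{j-1}\,d\nu+3000\varepsilon\,\mathbf 1\{j=J\}.$$

**Summation.** Define $\beta_\lambda=3\theta\sum_{j<J}2^j\pi_j$. Then $0\le\beta_\lambda\le3\theta2^J\le1$ and $P\beta_\lambda\le12\theta$. By (17) and $2^J\varepsilon\le1$,
$$\sum_{j=0}^J\eta_j\mathbb E_\lambda z_j^2\le C\theta+\beta_\lambda(x)+6\theta\sum_{j<J}2^j\min\{1,4^{-j}a(x)\}.$$
The last term is at most $12\theta a(x)$. It is also at most $6\theta2^J=6\kappa\varepsilon^{3/4}\le\sqrt\varepsilon$. So it is at most $\omega(x)$.

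Finally, $\eta_j|z_j|\le4\theta2^J\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
$$\sum_j\frac1{\eta_j}\log\mathbb E_\lambda e^{\eta_jz_j}\le\mathbb E_\lambda v_\lambda(g,x)+C\theta+\beta_\lambda(x)+\omega(x).$$
Lemma 4.4(a) completes the proof. ∎

### B.7 Proof of Proposition 4.2

The sample size bound follows from the construction. Condition on Step 1 of the algorithm. Assume that (5) holds and that the conclusion of Proposition 4.1 holds for $q$. This excludes probability at most $3\delta$.

**The iterates.** Write $F_t(\lambda)=\mathbb E_\lambda S_{t-1}-tW(\lambda)-R(\lambda)$. This function is continuous and strictly concave, so it has a unique maximizer $\lambda_t$.

The maximizer has full support. To see this, move a boundary point a small fraction $h$ toward the uniform distribution. The $j=J$ term of $R$ decreases by an amount of order $h\log(1/h)$. By convexity, the other terms of $-F_t$ increase by at most $O(h)$.

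The Bregman divergence of $R$ at $\lambda_t$ is
$$B_t(\lambda)=\sum_j\eta_j^{-1}\mathrm{KL}(\lambda^{(j)}\,\|\,\lambda_t^{(j)}).$$
The function $F_t+B_t$ is concave, since it is an affine function minus $tW$. It has the same value and directional derivatives at $\lambda_t$ as $F_t$. So $\lambda_t$ also maximizes it, which means that
$$F_t(\lambda)\le F_t(\lambda_t)-B_t(\lambda)\qquad\text{for all }\lambda. \tag{18}$$

**The potential.** Let $\Psi_t=\max_\lambda\{\mathbb E_\lambda S_t-tW(\lambda)-R(\lambda)\}$, so that $\Psi_0\le0$. Decompose $v_{\lambda_t}(\cdot,X_t)$ as in Lemma 4.5. The variational formula for relative entropy, applied on the cells of $\Pi_j$, gives
$$\mathbb E_\lambda z_j-\eta_j^{-1}\mathrm{KL}(\lambda^{(j)}\,\|\,\lambda_t^{(j)})\le\eta_j^{-1}\log\mathbb E_{\lambda_t}e^{\eta_jz_j}.$$
Sum over $j$, and use (18) and Lemma 4.5. This yields
$$\Psi_t\le F_t(\lambda_t)+W(\lambda_t)+C\theta+\beta_{\lambda_t}(X_t)\le\Psi_{t-1}+C\theta+\beta_{\lambda_t}(X_t).$$
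The second inequality holds because $F_t(\lambda_t)+W(\lambda_t)$ is the objective defining $\Psi_{t-1}$, evaluated at $\lambda_t$.

Each $\beta_{\lambda_t}(X_t)$ lies in $[0,1]$ and has conditional mean at most $12\theta$ given the past. By the Azuma–Hoeffding inequality, their average is at most $13\theta$ with probability at least $1-\delta$. By (9) and the choice of $n$, we have $\max R/n\le\theta$. On this event,
$$\max_\lambda\left\{\frac{\mathbb E_\lambda S_n}n-W(\lambda)\right\}\le\frac{\Psi_n+\max R}n\le C\theta.$$
The affinity is concave and continuous in $m$, and $\mathcal M$ is compact and convex. By the minimax theorem, the left side equals the optimal value in Step 4 of the algorithm. Therefore
$$\frac{S_n(g)}n+\mathsf A_\nu(1,g)-\mathsf A_\nu(\hat m,g)\le C\theta\qquad\text{for all }g\in\mathcal G. \tag{19}$$

**The target candidate.** Put $G=\mathsf A_\nu(p/b,g_q)-\mathsf A_\nu(1,g_q)$. By (3) and the hypothesis on $m_0$, we have $G\le20\varepsilon$.

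The conditional mean of $v_{\lambda_t}(g_q,X_t)$ given the past is at least $G$. In the first case of (8), this is (2) with base measure $\nu$. In the second case it follows from $G\le20\varepsilon$. The scores lie in $[-1,2]$, so the Azuma–Hoeffding inequality gives $S_n(g_q)/n\ge G-\theta$ with probability at least $1-\delta$. With (19),
$$\mathsf A_\nu(p/b,g_q)-\mathsf A_\nu(\hat m,g_q)\le C\theta.$$

By (4) and Proposition 4.1, the deficit of $\hat mb$ at $q$ is at most $C_0\theta$, where $C_0$ does not depend on $\kappa$. Fix $\kappa\le1/C_0$, small enough also for Section 4.2. The total failure probability is at most $5\delta$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

First let $\mathcal Q$ be countable. Let $J^*$ be the least integer with $16^{-J^*}\le\varepsilon$. Start from any density; its deficit is at most 1 at every candidate. For $J=1,\dots,J^*$, apply Algorithm 1 to the previous output, with new observations and confidence parameter $\delta_J=2^{J-J^*}\delta/10$.

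Fix $q$. By Proposition 4.2 and induction, the final deficit at $q$ is at most $\varepsilon$, except with probability $5\sum_J\delta_J\le\delta$. The number of observations is at most
$$C\sum_{J=1}^{J^*}256^J\{d+\log(1/\delta)+J^*-J+1\}\lesssim\frac{d+\log(1/\delta)}{\varepsilon^2}.$$
This proves (a) for countable classes.

In general, run the estimator on a countable $L_1(\mu)$-dense subclass, which also satisfies (A2). Approximating $q$ within $\varepsilon$ in total variation gives (a) with $3\varepsilon$ in place of $\varepsilon$.

For (b), choose $q$ with $\mathrm{TV}(P,q)\le\mathrm{opt}+\varepsilon$. With probability at least $1-\delta$,
$$\mathrm{TV}(\hat p,P)\le\mathrm{TV}(\hat p,q)+\mathrm{TV}(q,P)\le2\,\mathrm{opt}+5\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/5$ proves both parts. ∎

### C.2 Proof of Corollary 3.1

A class of $N$ distributions is dominated by their sum and has at most $N^2$ Yatracos sets. Their VC dimension is therefore at most $2\log_2N$.

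In an exponential family, each Yatracos set is the part of the common support where an affine function of the $k$ sufficient statistics is positive. Hence one may take $d=k+1$. The Gaussian densities on $\mathbb R^k$ form such a family with $k(k+3)/2$ statistics. ∎

### C.3 Proof of Proposition 3.1

We use the device of Ben-David et al. (2023), in which a small atom names the rest of the distribution. Let the domain consist of $\mathbb N$ together with a label $\langle B\rangle$ for each finite nonempty $B\subset\mathbb N$. Let $u_B$ be uniform on $B$, and let the class consist of all
$$q_B=(1-\eta)u_B+\eta\,\delta_{\langle B\rangle}.$$

**Upper bound.** The estimator collects the labels seen in $\lceil(2/\eta)\log(1/\delta)\rceil$ observations. It then applies Corollary 3.1, with new observations, to the corresponding candidates and one fixed candidate.

If $\mathrm{opt}\ge\eta/2$, any output satisfies (1) with $\alpha=2/\eta$. Otherwise choose $B$ with $\mathrm{TV}(P,q_B)<\min(\eta/2,\mathrm{opt}+\varepsilon)$. Its label has probability greater than $\eta/2$, so it is seen with probability at least $1-\delta$. The error is then at most $2\,\mathrm{opt}+3\varepsilon$ with probability at least $1-2\delta$. Rescaling $\varepsilon$ and $\delta$ shows that the class is $(2/\eta)$-learnable.

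**Lower bound.** Fix any estimator that uses $n$ observations. Let $P=u_B$, where $B$ is a uniformly random subset of $\{1,\dots,N^2\}$ of size $N$. Then $\mathrm{opt}\le\eta$.

Given the sample, each unobserved point belongs to $B$ with probability at most $1/N$. The observed points have total $P$-mass at most $n/N$. Hence
$$\mathbb E\,\mathsf A(\hat p,u_B)\le\frac{n+1}N,$$
so $\mathrm{TV}(\hat p,P)\to1$ in probability as $N\to\infty$. If $\alpha<1/\eta$ and $\varepsilon<1-\alpha\eta$, then for large $N$ there is a set $B$ for which (1) fails with probability greater than $1/2$. ∎
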